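\documentclass[twoside]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Convergence of Interval Dose-Finding Designs: A Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oron, Azriel and Hoff proved that an interval design converges almost surely to the maximum tolerated dose (MTD) when the MTD alone has its toxicity rate in the design's interval, and also when all the rates lie on one side of the interval. We prove both statements by one short count: each dose level can produce only finitely many incorrect decisions, and correct decisions lead straight to the MTD. The only limit theorem used is the strong law for independent coin tosses. Monotonized estimates need no asymptotics, because isotonic regression turns out never to change an allocation. The same count bounds the expected number of cohorts treated away from the MTD.

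\medskip
\noindent Keywords: Dose Finding, Interval Designs, Cumulative Cohort Design, Isotonic Regression, Almost Sure Convergence
\end{abstract}

\section{Introduction}

A dose-finding trial searches a finite set of doses for the one whose toxicity rate is nearest to a target $p$, called the maximum tolerated dose (MTD). An ``interval design'' \citep{YuanChappell04,IvanovaEtAl07} conducts the search by comparing the cumulative toxicity frequency at the current dose with a fixed interval around $p$. The next cohort moves up, stays or moves down according to whether the frequency is below, inside or above the interval. Since the decisions depend on all earlier visits to the dose, the allocated doses do not in general form a Markov chain, and their convergence needs an argument of its own.

The earlier work closest to this article is the following.
\begin{itemize}
\item \citet{OronEtAl09} proved the convergence theorem, restated below as Theorem~\ref{thm:main}; the journal version is \citet{OronEtAl11}. The 2009 proof introduces the random set of levels visited infinitely often, and obtains consistency of the estimates on that set from a martingale strong law. It then shows by contradiction that the set contains the MTD, and finally that it contains nothing else. Monotonized estimates are covered by a limiting argument sketched in a footnote.
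\item \citet{LiuYuan13} state the corresponding theorem for their local optimal interval design, and refer to Oron et al.\ for the method of proof.
\item \citet{ZhouJi20} treat late-onset toxicities, and their convergence proof follows the same steps as that of Oron et al.
\end{itemize}

Our proof does not ask which levels are visited infinitely often. It counts incorrect decisions instead. The ingredients of this count are borrowed. Drawing the responses in advance, in one sequence per treatment, is a standard device in adaptive allocation \citep{MelfiPage00}, known as the ``stack-of-rewards'' model in the bandit literature \citep[Section 4.6]{LattimoreSzepesvari20}. Indexing errors by treatment and sample size is familiar from bandit analysis \citep[e.g.,][]{AuerEtAl02}. The classification of dose decisions as correct or incorrect appears in \citet{LiuYuan13}, where it is used to choose the interval. What we add is the resulting short proof, together with an exact treatment of monotonization (Lemma~\ref{lem:mono}), which we have not seen stated elsewhere.

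\section{Preliminaries}\label{sec:prelim}

\subsection{The Designs}

Let $d_1<\dots<d_m$ be the dose levels, to which we refer by their indices. Their toxicity rates $F_u\equiv F(d_u)$ satisfy $F_1<\dots<F_m$, and the MTD is the level $u^*\equiv\operatorname{argmin}_u|F_u-p|$. Subjects are treated in cohorts of arbitrary prescribed positive sizes, and $X_j$ is the level given to cohort $j$. Given all earlier responses, a subject treated at level $u$ has a toxicity with probability $F_u$. The interval's endpoints are
\[
a\equiv p-\Delta p_1,\qquad b\equiv p+\Delta p_2,\qquad \Delta p_1,\Delta p_2>0.
\]

At any stage of the trial, the \emph{raw estimate} $\hat F_u$ at a level already tried is the proportion of toxicities among all subjects treated there so far. The \emph{monotonized estimates} $\tilde F_u$ are the isotonic regression of the raw ones \citep{RobertsonEtAl88}. That is, they form the nondecreasing sequence minimizing $\sum_v w_v(\tilde F_v-\hat F_v)^2$, where $v$ ranges over the tried levels. We allow any positive weights $w_v$.

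\begin{definition}
An \emph{interval design} begins at any level. After a cohort at level $u$, it assigns the next cohort to level $g(u,y)$, where
\[
g(u,y)\equiv
\begin{cases}
\min(u+1,m), & y\le a,\\
u, & a<y<b,\\
\max(u-1,1), & y\ge b.
\end{cases}
\]
The raw design uses $y=\hat F_u$, and the monotonized design uses $y=\tilde F_u$.
\end{definition}

\subsection{Allocation Convergence}

Allocations \emph{converge almost surely to the MTD} if, with probability $1$, $X_j=u^*$ for all large $j$. This property depends only on the law of the trial, so we may generate the responses as we find convenient.

Let $Y_{u,k}\sim\mathrm{Bernoulli}(F_u)$, for $1\le u\le m$ and $k\ge1$, be independent, and give response $Y_{u,k}$ to the $k$-th subject treated at level $u$. This yields the right law. Indeed, a string $y_1,\dots,y_n$ of responses determines the levels $x_1,\dots,x_n$ that the design gives to the first $n$ subjects. Observing that string prescribes the values of $n$ distinct entries of the array, so it has probability $\prod_i F_{x_i}^{y_i}(1-F_{x_i})^{1-y_i}$, as required.

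Whenever $k$ subjects have been treated at level $u$, the raw estimate there equals
\[
\bar Y_{u,k}\equiv(Y_{u,1}+\dots+Y_{u,k})/k.
\]
These averages are defined for every $k$, whatever the design does. By the strong law for coin tossing,\footnote{For completeness: expanding the fourth power gives $E(\bar Y_{u,k}-F_u)^4\le k^{-2}$. Hence $\sum_k(\bar Y_{u,k}-F_u)^4$ has finite mean, and its terms tend to $0$ almost surely.} $\bar Y_{u,k}\to F_u$ almost surely as $k\to\infty$.

The last preliminary is a deterministic fact, needed only for the monotonized design.

\begin{lemma}\label{lem:mono}
Given the same starting level and the same responses, the raw and monotonized designs make identical allocations.
\end{lemma}

\begin{proof}
With $v$ ranging over tried levels, isotonic regression satisfies
\begin{equation}\label{eq:sandwich}
\min_{v\ge u}\hat F_v\ \le\ \tilde F_u\ \le\ \max_{v\le u}\hat F_v .
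\end{equation}
For if $\tilde F_u$ exceeded the maximum $M$ on the right, then replacing $\tilde F_v$ by $\min(\tilde F_v,M)$ for all $v\le u$ would preserve the order and reduce the sum of squares. The left inequality is symmetric.

Suppose the two designs have agreed so far, and the current level is $u$. Since levels are never skipped, each tried level $v<u$ was last left by an escalation, and its data have not changed since. Hence $\hat F_v\le a$. Likewise $\hat F_v\ge b$ for each tried $v>u$. So (\ref{eq:sandwich}) gives
\[
\min(\hat F_u,b)\ \le\ \tilde F_u\ \le\ \max(\hat F_u,a).
\]
Thus $\hat F_u\le a$ implies $\tilde F_u\le a$, and $\hat F_u\ge b$ implies $\tilde F_u\ge b$, while otherwise $\tilde F_u=\hat F_u$. The designs agree once more, and the lemma follows by induction.
\end{proof}

\section{Interval-Design Convergence}\label{sec:interval}

Call a decision \emph{correct} if it moves one level toward $u^*$, or stays at $u^*$ when already there.

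\begin{theorem}[\citealp{OronEtAl09}]\label{thm:main}
Allocations in an interval design, raw or monotonized, converge almost surely to the MTD in each of the following cases:
\begin{itemize}
\item[(i)] $F_{u^*}\in(a,b)$, and $F_u\notin[a,b]$ for all $u\ne u^*$;
\item[(ii)] $F_1\ge b$ (so that $u^*=1$), or $F_m\le a$ (so that $u^*=m$).
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono} it suffices to treat the raw design. In both cases $F_u<a$ for $u<u^*$, and $F_u>b$ for $u>u^*$. Moreover, $F_{u^*}$ is interior to the set of $y$ with $g(u^*,y)=u^*$: this set contains $(a,b)$, and also $(a,\infty)$ if $u^*=1$ and $(-\infty,b)$ if $u^*=m$. So there is a $\delta>0$ such that, at every level $u$,
\begin{equation}\label{eq:delta}
\text{the decision $g(u,y)$ is correct whenever }|y-F_u|<\delta .
\end{equation}

By the strong law, there is almost surely a finite $K$ such that $|\bar Y_{u,k}-F_u|<\delta$ for all $u$ and all $k>K$. A decision can therefore be incorrect only if at most $K$ subjects have been treated at the current level. Each cohort at a level increases the number treated there, so the whole trial contains at most $mK$ incorrect decisions. Once they are over, the design reaches $u^*$ within $m-1$ steps and stays there.
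\end{proof}

Making the count explicit gives more than convergence. For this we use the inequality of \citet{Hoeffding63}, which for Bernoulli averages reads $\Pr(|\bar Y_{u,k}-F_u|\ge\delta)\le2e^{-2k\delta^2}$.

\begin{corollary}\label{cor:count}
Assume (i) or (ii), and let $\delta$ satisfy (\ref{eq:delta}). Let $N$ be the total number of cohorts treated away from the MTD, and $T$ the index of the last of them ($T=0$ if there is none). Then, for every integer $k\ge0$,
\[
E\,N\le m-1+\frac{2m}{\delta^2},
\qquad
\Pr\bigl\{T>m-1+(2m+1)k\bigr\}\le\frac{m}{\delta^2}\,e^{-2k\delta^2}.
\]
\end{corollary}

\begin{proof}
Let $W$ be the number of incorrect decisions, and $D_j\equiv|X_j-u^*|$. A correct decision lowers $D_j$ by one unless $D_j=0$, and an incorrect one raises it by at most one. Hence
\[
\mathbf 1[D_j>0]\le D_j-D_{j+1}+2\cdot\mathbf 1[\text{decision $j$ is incorrect}],
\]
and summing over $j$ gives $N\le m-1+2W$.

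Call a pair $(u,i)$ \emph{bad} if $|\bar Y_{u,i}-F_u|\ge\delta$. The expected number of bad pairs with $i>k$ is at most
\begin{equation}\label{eq:bad}
m\sum_{i>k}2e^{-2i\delta^2}=\frac{2m\,e^{-2k\delta^2}}{e^{2\delta^2}-1}\le\frac{m}{\delta^2}\,e^{-2k\delta^2}.
\end{equation}
Distinct incorrect decisions use distinct bad pairs. Taking $k=0$ yields $E\,W\le m/\delta^2$, and the first bound follows.

For the second, let $K$ be the largest $i$ occurring in a bad pair, or $0$ if there is none. Then $W\le mK$. At most $K$ cohorts are treated at $u^*$ before cohort $T$, because the last of them is followed by an incorrect decision. Hence $T\le N+K\le m-1+(2m+1)K$, and $\Pr(K>k)$ is bounded by (\ref{eq:bad}).
\end{proof}

\section{Discussion}

\subsection{The Role of the Count}

The earlier proof applies a limit theorem along the trial. It must therefore first identify the levels whose estimates converge, and that set depends on the responses. Here the limit theorem is applied to $m$ fixed sequences before the design enters. The resulting $K$ serves all levels at once, so a level visited only a few times needs no separate consideration. This removes the martingale, the random set of levels, its partition into cases and the argument by contradiction. Parts (i) and (ii) differ only in the verification of (\ref{eq:delta}).

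\subsection{Implications for Interval Designs}

Lemma~\ref{lem:mono} holds at every sample size and makes no assumption on $F$. It applies to any modification of the estimates that satisfies (\ref{eq:sandwich}). It does rely on the interval being fixed and on levels not being skipped, and it concerns allocation only: isotonic regression can still matter if it is used in a separate estimator at the end of the trial.

If the recommended dose after $n$ cohorts is $X_{n+1}$, as in \citet{OronEtAl09}, it can be wrong only when $T>n$. Under the theorem's conditions, Corollary~\ref{cor:count} thus shows that the probability of a wrong recommendation decays exponentially in $n$. The constants are too large to be informative for trials with a few dozen subjects, whose behavior must still be studied separately.

\end{document}
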